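# A short proof of the link between the derivative based criterion τ_y and the total sensitivity index

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a differentiable, square integrable model with independent inputs uniformly distributed on $[0,1]$, Sobol' and Kucherenko proved that the total partial variance of any group of inputs satisfies $D_y^{tot}\le(24/\pi^2)\tau_y$. Their proof depends on Wirtinger's inequality with its sharp constant. It is shown that the Cauchy–Schwarz inequality and a telescoping sum suffice, and that they give the smaller constant $2\pi/\sqrt3-\ln4\approx2.24$. A separate refinement places the best constant between 1.85 and 2. The corresponding theorem for independent normal inputs is also reproved.

*Keywords:* Global sensitivity analysis; Total sensitivity index; Derivative based importance criterion; Cauchy–Schwarz inequality

## 1. Introduction

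One purpose of sensitivity analysis is to find inputs that can be fixed with little effect on a model. The total sensitivity index identifies such inputs, but it may be costly to compute. Upper bounds in terms of derivatives are therefore useful.

For a differentiable model $f\in L_2$ on the unit hypercube, Sobol' and Kucherenko [1] assigned to each group of variables $y$ a criterion $\tau_y$, a weighted integral of squared derivatives. Their main result, Theorem 2 of [1], is

$$D_y^{tot}\le\frac{24}{\pi^2}\,\tau_y. \tag{1.1}$$

Their proof passes to single variables through the ANOVA decomposition and replaces the weight by its minimum $1/24$. It then quotes a bound from [2] that rests on Wirtinger's inequality

$$\int_0^1u^2\,dt-\Big(\int_0^1u\,dt\Big)^2\le\frac1{\pi^2}\int_0^1(u')^2\,dt. \tag{1.2}$$

This route needs the sharp constant in (1.2). The usual proofs of (1.2) rely either on the completeness of the cosine system or on knowledge of the extremal function $\cos\pi t$. A multiple cosine series handles the whole group at once, but it too relies on completeness.

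The present paper observes that this difficulty arises only because the weight is discarded. If the weight is kept, a direct Cauchy–Schwarz estimate of $u(t)-u(1/2)$ already gives more than (1.1) requires. The resulting proof uses no series, no eigenvalue problem, no extremal or trial function and no ANOVA decomposition.

Section 2 fixes the notation. Section 3 states the theorems, and Section 4 contains the whole proof of (1.1). The next two sections are supplements: Section 5 lowers the constant to 2, and Section 6 treats normal inputs. Conclusions are drawn in Section 7.

The tools used here are classical. Variance bounds were derived from the Cauchy–Schwarz inequality by Chen [3] and Cacoullos [4]. Splitting an interval at the median is familiar from Muckenhoupt's criterion (see [5]), and Lemma 1 is an instance of the elementary Hilbert–Schmidt bound for a Hardy operator. The telescoping sum comes from the standard proof of the Efron–Stein inequality [6]. The error caused by fixing variables was studied in [7], and weighted Poincaré inequalities for sensitivity analysis are developed in [8]. The contribution of this paper is the application of these tools to the weight in $\tau_y$. The survey [9] gives (1.1) with the constant $24/\pi^2$, and I know of no earlier statement with a smaller one.

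## 2. Global sensitivity indices

Let $f\in L_2([0,1]^n)$. After renumbering, the group is $y=(x_1,\dots,x_s)$ and $x=(y,z)$. An integral without limits is taken over $[0,1]$ in each indicated variable. With $f_0=\int f\,dx$, put

$$D=\int f^2\,dx-f_0^2,\qquad D_z=\int\Big(\int f\,dy\Big)^2dz-f_0^2.$$

The total partial variance of the group is

$$D_y^{tot}=D-D_z=\int f^2\,dx-\int\Big(\int f\,dy\Big)^2dz. \tag{2.1}$$

The total sensitivity index is $S_y^{tot}=D_y^{tot}/D$, defined when $D>0$.

If a square integrable function $v$ has mean $m$ and $c$ is any constant, then

$$0\le\int v^2-m^2\le\int(v-c)^2. \tag{2.2}$$

Indeed, the middle expression equals $\int(v-m)^2$, and the last one exceeds it by $(m-c)^2$.

## 3. Importance criterion τ_y

The criterion introduced in [1] is

$$\tau_y=\sum_{i=1}^s\tau_i,\qquad \tau_i=\int w(x_i)\Big(\frac{\partial f}{\partial x_i}\Big)^2dx,\qquad w(t)=\frac{1-3t+3t^2}{6}.$$

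The weight satisfies $w(t)=w(1-t)\ge1/24$. An upper bound by $\tau_y$ is trivial when $\tau_y=\infty$, so we work under the following condition.

**(A)** *$f\in L_2$; for each $i\le s$, $f$ is absolutely continuous in $x_i$ for almost all values of the other variables; and $\tau_y<\infty$.*

This covers every differentiable $f\in L_2$ with finite $\tau_y$, and hence the setting of [1]. For such $f$, the derivative $\partial f/\partial x_i$ is integrable on almost every line parallel to the $i$th axis, and an everywhere differentiable function on an interval with integrable derivative is absolutely continuous [10, Theorem 7.21].

**Theorem 1** ([1]). *If $f\in L_2$ has the form $\sum_{i=1}^sa_i(z)x_i+b(z)$, then $D_y^{tot}=\tau_y$.*

**Theorem 2.** *Let $f$ on $[0,1]^n$ satisfy (A). Then $D_y^{tot}\le C\tau_y$, where*

$$C=\frac{2\pi}{\sqrt3}-\ln4=2.241\ldots<\frac{24}{\pi^2}=2.431\ldots$$

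*In particular, $S_y^{tot}\le C\tau_y/D$ when $D>0$.*

Theorem 2 contains (1.1). Theorem 1 explains the normalization of $\tau_y$, and its proof, the same computation as in [1], is included for completeness.

**Proof of Theorem 1.** For fixed $z$, the variance of $f$ in $y$ is $\frac1{12}\sum a_i^2(z)$. Since $\int w\,dt=\frac1{12}$, both $D_y^{tot}$ and $\tau_y$ equal $\frac1{12}\sum\int a_i^2\,dz$. $\square$

## 4. Importance criterion τ_i and the error of fixing a variable

Let $x^{(i)}$ be the point $x$ with its $i$th coordinate replaced by $1/2$, and put

$$\Delta_i=\int\big[f(x)-f(x^{(i)})\big]^2dx.$$

**Lemma 1.** *Under (A), $\Delta_i\le C\tau_i$ for each $i\le s$.*

**Proof.** Fix the other variables and write $u(t)$ for $f$ as a function of $x_i=t$. For $0\le t\le1/2$, the Cauchy–Schwarz inequality gives

$$\big[u(t)-u(\tfrac12)\big]^2=\Big(\int_t^{1/2}u'\,dr\Big)^2\le\int_t^{1/2}\frac{dr}{w(r)}\cdot\int_0^{1/2}w\,(u')^2\,dr.$$

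Only the first factor depends on $t$. Its integral over $0\le t\le1/2$ is

$$\int_0^{1/2}\frac{r\,dr}{w(r)}=\Big[\ln(1-3r+3r^2)+2\sqrt3\,\arctan\big(\sqrt3\,(2r-1)\big)\Big]_0^{1/2}=C.$$

Hence

$$\int_0^{1/2}\big[u(t)-u(\tfrac12)\big]^2dt\le C\int_0^{1/2}w\,(u')^2\,dt. \tag{4.1}$$

By the symmetry of $w$, the same holds on $[1/2,1]$. Add the two inequalities and integrate over the other variables. $\square$

**Proof of Theorem 2.** Put $F_0=f$ and, for $1\le i\le s$,

$$F_i=\int f(x)\,dx_1\cdots dx_i,\qquad G_i=\int f(x^{(i)})\,dx_1\cdots dx_{i-1},$$

where $G_1=f(x^{(1)})$. Then

$$D_y^{tot}=\sum_{i=1}^s\int\big(F_{i-1}^2-F_i^2\big)dx\le\sum_{i=1}^s\int\big(F_{i-1}-G_i\big)^2dx\le\sum_{i=1}^s\Delta_i. \tag{4.2}$$

The first sum telescopes to (2.1). The first inequality is the right half of (2.2) in the variable $x_i$, because $F_i$ is the mean of $F_{i-1}$ in this variable and $G_i$ does not depend on it. The second is the left half of (2.2), because $F_{i-1}-G_i$ is the mean of $f(x)-f(x^{(i)})$ over $x_1,\dots,x_{i-1}$. By Lemma 1, the last sum is at most $C\tau_y$. $\square$

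**Remark.** Keeping the weight is essential to this argument. With $1/24$ in place of $w$, the integral in Lemma 1 equals 3, which is too large for (1.1). The known bound of the variance by $\frac12\int t(1-t)(u')^2dt$ (see [9]) also leads only to 3, the maximum of $t(1-t)/(2w(t))$.

## 5. The best constant

The best constant in (1.1) is described as unknown in [1] and [9]. A different weight in the Cauchy–Schwarz step comes close to it. The use of such an auxiliary function is the method of the Chen–Wang variational formula; see [5, Theorems 2.4 and 3.1] and [8, Theorem 3.1]. Only the choice of the function is particular to this paper.

**Theorem 3.** *Let $f$ on $[0,1]^n$ satisfy (A). Then $\Delta_i\le2\tau_i$ for each $i\le s$, and $D_y^{tot}\le2\tau_y$.*

**Proof.** Let $\rho(t)=\sqrt{1-3t+3t^2}$. Then

$$\rho^2=6w,\qquad\rho(0)=1,\qquad\rho'(\tfrac12)=0,\qquad\rho''=\frac{3}{4\rho^3}>0.$$

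With $u$ as in Lemma 1 and $0\le t\le1/2$,

$$\big[u(t)-u(\tfrac12)\big]^2\le\int_t^{1/2}\rho''\,dr\int_t^{1/2}\frac{(u')^2}{\rho''}\,dr=-\rho'(t)\int_t^{1/2}\frac{(u')^2}{\rho''}\,dr.$$

Integrating in $t$ and changing the order of integration, we get

$$\int_0^{1/2}\big[u(t)-u(\tfrac12)\big]^2dt\le\int_0^{1/2}\frac{1-\rho}{\rho''}(u')^2dr=\int_0^{1/2}8\rho(1-\rho)\,w\,(u')^2dr.$$

Since $\rho(1-\rho)\le1/4$, inequality (4.1) holds with 2 in place of $C$. The rest of Section 4 is unchanged. $\square$

### 5.1. Example

Take $f=\xi/\sqrt{1+3\xi^2}$, where $\xi=2x_1-1$. This function has mean zero, $w(x_1)=(1+3\xi^2)/24$, and $\partial f/\partial x_1=2(1+3\xi^2)^{-3/2}$. Put

$$I=\int_0^1\frac{d\xi}{1+3\xi^2}=\frac{\pi}{3\sqrt3}.$$

For any group $y$ containing $x_1$,

$$D_y^{tot}=\int_0^1\frac{\xi^2\,d\xi}{1+3\xi^2}=\frac{1-I}{3},\qquad\tau_y=\frac16\int_0^1\frac{d\xi}{(1+3\xi^2)^2}=\frac{1+4I}{48}.$$

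The ratio is $16(1-I)/(1+4I)=1.8506\ldots$. Thus, for every group size, the best constant exceeds 1.85 and is at most 2.

## 6. Normally distributed random variables

Now let $x_1,\dots,x_n$ be independent and normal, with means $a_i$ and variances $\sigma_i^2>0$. All integrals in Section 2 become expectations. Following formula (8.1) of [1], put $\tau_y=\sum_{i\le s}\tau_i$, where

$$\tau_i=\frac12E\Big[\Big(\frac{\partial f}{\partial x_i}\Big)^2(x_i'-x_i)^2\Big]=\frac12E\Big[\Big(\frac{\partial f}{\partial x_i}\Big)^2\big((x_i-a_i)^2+\sigma_i^2\big)\Big]$$

and $x'$ is an independent copy of $x$. The scheme of Section 4 also gives Theorem 3 of [1]. Its one-variable step is the classical argument of [3,4].

**Theorem 4** ([1]). *Let the inputs be independent and normal, and let (A) hold, with absolute continuity required on bounded intervals. Then $D_y^{tot}\le2\tau_y$.*

**Proof.** Standardizing the inputs changes neither side, so let $a_i=0$ and $\sigma_i=1$. Define $x^{(i)}$ and $\Delta_i$ by fixing $x_i$ at 0, and let $u$ be as in Lemma 1. For $t\ge0$,

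$$[u(t)-u(0)]^2\le t\int_0^t(u')^2dr.$$

The standard normal density $\varphi$ satisfies $\int_r^\infty t\varphi(t)\,dt=\varphi(r)$. Therefore

$$\int_0^\infty[u(t)-u(0)]^2\varphi(t)\,dt\le\int_0^\infty u'(r)^2\varphi(r)\,dr.$$

The same holds on the negative half-line. Adding and averaging over the other variables gives $\Delta_i\le E(\partial f/\partial x_i)^2\le2\tau_i$. The derivation of (4.2) used only the independence of the inputs, so $D_y^{tot}\le\sum\Delta_i\le2\tau_y$. $\square$

## 7. Conclusions

For independent uniform inputs, the Sobol'–Kucherenko inequality follows from two elementary facts. The error of fixing one variable at its midpoint is at most $C\tau_i$, and the total partial variance of a group is at most the sum of these errors. Wirtinger's inequality is neither used nor reproved, and the constant is smaller than $24/\pi^2$.

Under condition (A), the bound $D_y^{tot}\le2\tau_y$, given in [1] for normal inputs, holds for uniform inputs as well. In the uniform case the factor 2 cannot be lowered to 1.85. The exact best constant is not determined here.
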